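# Deconvolution Model Averaging for Quantile Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to weight possibly misspecified linear quantile regressions so as to minimize the check loss of the estimation error. Lu and Su (2015) named this loss as the ideal target but worked with the final prediction error instead. The loss is of $L_1$ type, and general-purpose selection rules for such losses carry a factor of three. We propose a Mallows-type criterion that removes the noise of a pilot fit by deconvolution. For IID data with a Lipschitz conditional density, well-conditioned models with bounded leverage, and a number and dimension of models below $\sqrt n$, we prove an oracle inequality with leading constant $1+o(1)$. For nested models, under further regularity and growth conditions, the regret is at most of the order of the oracle loss at sample size $n\log n$. Asymptotic optimality follows when the approximation errors decay at an exact polynomial rate. In a Gaussian benchmark with Haar regressors, smoothness $s>1/2$ and a suitable range of model sizes, the minimax regret has exact order $(n\log n)^{-s/(2s+1)}$, and our weights attain it. That benchmark also contains an example where our weights are asymptotically optimal while jackknife weights miss the oracle by a power of $n$.

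**JEL Classification:** C14, C21, C52

**Key Words:** Asymptotic optimality; Deconvolution; Minimax regret; Model averaging; Oracle inequality; Quantile regression

## 1 Introduction

A researcher who averages several regression models has to choose their weights. The usual yardstick is asymptotic optimality in the sense of Li (1987): the estimation error under the chosen weights, divided by that under the best weights, should tend to one. For least squares this is achieved by the Mallows weights of Hansen (2007) and the jackknife weights of Hansen and Racine (2012). See Peng et al. (2023) for recent refinements.

Lu and Su (2015) brought jackknife model averaging (JMA) to quantile regression (QR). Their ideal target is the *average quantile loss*, which applies the check function to the difference between the true and fitted quantiles. They could not connect this loss, or its conditional risk, to a feasible criterion, and proved optimality for the final prediction error (FPE) instead. Later work covers high-dimensional covariates (Wang et al., 2023), other prediction losses (Yu et al., 2025), and FPE net of its irreducible part (Xu et al., 2023; Gu et al., 2025). As far as we know, the original target has remained open.

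The difficulty is that cross-validation estimates prediction losses. Excess FPE is locally quadratic in the estimation error, whereas the average quantile loss behaves like an $L_1$ norm. For $L_1$ losses, the oracle inequalities of Devroye and Lugosi (2001), Hengartner and Wegkamp (2001) and Goldenshluger (2009) have leading constant three. For arbitrary candidate densities, three is optimal for selection and two for unrestricted estimators (Bousquet et al., 2019). Constants at or near one are known for kernel bandwidths when the density has spare smoothness (Hall and Wand, 1988; Devroye, 1989). That route relies on a pilot of higher order than the candidates. Here the only pilots are the candidates themselves.

This paper shows that the constant one is nevertheless attainable, and determines its price.

First, we construct a criterion whose minimizer satisfies an oracle inequality with leading constant $1+o(1)$, for both the loss and its conditional risk (Theorem 3.1). The models may be non-nested and misspecified, the errors may be heteroskedastic, and the oracle uses the full-sample fits. We require IID data, a Lipschitz conditional density, bounded leverage, nonsingular population Hessians and limits on growth.

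Second, for nested models satisfying an additional regularity condition, the main remainder is of the order of the oracle loss with $n\log n$ observations (Theorem 3.2). Asymptotic optimality follows when this and an explicit stochastic term are small relative to the oracle loss with $n$ observations.

Third, in a Gaussian benchmark with Haar regressors, no weighting rule has a smaller order of worst-case regret (Theorem 4.1). In an example from that benchmark, JMA and the exact minimizer of FPE are both polynomially suboptimal (Theorem 4.2). The equivalence between FPE and the conditional risk, which Lu and Su left unresolved, is therefore false in general.

The idea is to use a pilot slightly larger than the best model. Its bias is negligible, but its noise exceeds the loss we want to estimate. Deconvolution reduces the effect of that noise by a factor $\sqrt{\log n}$, which is enough.

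This logarithmic gain was discovered for estimating the $L_1$ norm of a Gaussian mean by Lepski et al. (1999); see also Cai and Low (2011). The closest result is that of Han et al. (2020), who obtain the rate $(n\log n)^{-s/(2s+1)}$ for that single functional in white noise of known variance. We must estimate a whole surface of losses, for nonlinear estimators computed from the same data as the pilot, with unknown variances. Our lower bound must also show that the *minimizer* of the surface cannot be located. We borrow the deconvoluting kernel from Stefanski and Carroll (1990) and the pilot selection principle from Goldenshluger and Lepski (2011).

Section 2 defines the weights, Section 3 gives their optimality properties, and Section 4 treats the benchmark. Section 5 closes the paper. Appendices A–D contain the proofs.

NOTATION. We write $Pg=Eg(\mathbf x)$ and $P_ng=n^{-1}\sum_ig(\mathbf x_i)$, where $P$ integrates over $\mathbf x$ only. The $L_q(P)$ norm is $\|\cdot\|_q$, the Euclidean norm is $|\cdot|$, and $\mathbf e_m$ is the $m$th unit vector. $Z$ is standard normal. The positive constants $c,C$ may change between appearances, and "w.p.a.1" means with probability approaching one.

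## 2 Quantile regression model averaging

### 2.1 The average quantile loss

Fix $\tau\in(0,1)$. Put $\psi(u)=\tau-\mathbf 1\{u\le0\}$ and $\rho(u)=u\psi(u)$. The data $(y_i,\mathbf x_i)$, $i\le n$, are IID with a law that may depend on $n$. Let $\mu(\mathbf x)$ be the $\tau$th conditional quantile of $y$.

Model $m\le M$ has a regressor vector $p_m(\mathbf x)\in\mathbb R^{k_m}$, and $\bar k=\max_mk_m$. Fitted values are invariant to changes of basis, so we normalize $Pp_mp_m'=I$. Let $\hat\Theta_m$ be any measurable minimizer of $\sum_i\rho(y_i-p_m(\mathbf x_i)'\Theta)$, and let $\Theta_m^*$ be its population counterpart. Define

$$\hat\mu_m=p_m'\hat\Theta_m,\qquad \mu_m^*=p_m'\Theta_m^*,\qquad b_m=\mu-\mu_m^*.$$

For $\mathbf u\in\mathbb R^M$ write $\hat\mu_{\mathbf u}=\sum_mu_m\hat\mu_m$, and similarly $\mu^*_{\mathbf u}$ and $b_{\mathbf u}$. For $\mathbf w$ in the unit simplex $\mathcal W$, the loss and conditional risk are

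$$L_n(\mathbf w)=P_n\rho(\mu-\hat\mu_{\mathbf w}),\qquad R_n(\mathbf w)=E[L_n(\mathbf w)\mid\mathbf x_1,\dots,\mathbf x_n].\tag{2.1}$$

These are (2.8) and (2.9) in the 2014 working paper version of Lu and Su (2015).

### 2.2 Deconvolution weighting

The procedure uses an integer $D=D_n$ and a nonempty set $\mathcal P\subset\{1,\dots,M\}$ of possible pilots. The pilots should be indexed so that later ones are more comprehensive. Put $\Omega=(\tfrac12\log D)^{1/2}$.

*Standard errors.* Form $2D$ disjoint batches of size $n_0=\lfloor n/(2D)\rfloor$, and let $\hat\mu_m^{(j)}$ be the fit of model $m$ on batch $j$. Estimate the variance of $\hat\mu_{\mathbf u}(\mathbf x)$ by

$$\hat\sigma_{\mathbf u}^2(\mathbf x)=\frac{n_0}{2nD}\sum_{j=1}^D\big[\hat\mu_{\mathbf u}^{(2j)}(\mathbf x)-\hat\mu_{\mathbf u}^{(2j-1)}(\mathbf x)\big]^2.$$

We abbreviate $\hat\sigma_{\mathbf e_m}$ to $\hat\sigma_m$.

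*The criterion.* Let $\varphi$ be the Parzen window, equal to $1-6t^2+6|t|^3$ for $|t|\le1/2$ and to $2(1-|t|)_+^3$ otherwise. It is twice continuously differentiable. It is also the characteristic function of a variable $\zeta$ with density proportional to $\{\sin(u/4)/u\}^4$ and $E\zeta^2=12$. For Lipschitz $g$ and $\alpha,\beta\ge0$, set

$$\mathcal K(u)=\frac1{2\pi}\int e^{-itu}e^{t^2/2}\varphi(t/\Omega)\,dt,\qquad G_g(t,\beta)=Eg(t+\beta Z),$$

$$\Psi_g(t,\alpha,\beta)=\int G_g(t-\alpha u,\beta)\,\mathcal K(u)\,du.$$

With model $m$ as pilot, the criterion is

$$DC_{n,m}(\mathbf w)=P_n\Psi_\rho\big(\hat\mu_m-\hat\mu_{\mathbf w},\ \hat\sigma_{\mathbf e_m-\mathbf w},\ \hat\sigma_{\mathbf w}\big).\tag{2.2}$$

The kernel removes the noise in the estimated bias $\hat\mu_m-\hat\mu_{\mathbf w}$, and $G_\rho$ adds back the noise of $\hat\mu_{\mathbf w}$. For $g(u)=u^2$ the same recipe gives $t^2-\alpha^2+\beta^2$ as $\Omega\to\infty$. This is the unbiased risk formula behind Mallows' criterion.

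*The pilot.* Let $\mathrm{abs}(u)=|u|$, and define

$$\hat v_m=5P_n\hat\sigma_m/\Omega,\qquad\hat d(l,m)=P_n\Psi_{\rm abs}(\hat\mu_l-\hat\mu_m,\hat\sigma_{\mathbf e_l-\mathbf e_m},0),$$

$$\hat B_m=\max_{l\in\mathcal P,\ l\ge m}\big[\hat d(l,m)-\hat v_l-\hat v_m\big]_+.$$

Let $\hat m$ minimize $\hat B_m+\hat v_m$ over $\mathcal P$. The *deconvolution weights* $\hat{\mathbf w}$ minimize $DC_n\equiv DC_{n,\hat m}$ over $\mathcal W$.

## 3 Asymptotic Optimality

### 3.1 An oracle inequality with leading constant one

Let $f(\cdot|\mathbf x)$ be the conditional density of $y$, and let $A_m=P[f(\mu_m^*|\mathbf x)p_mp_m']$. We impose the following conditions for a constant $c_0\ge1$.

**Assumption A.1.** $f(\cdot|\mathbf x)$ is bounded by $c_0$ and is $c_0$-Lipschitz. Also $Ey^2$, $\|\mu\|_2$ and all $\|\mu_m^*\|_2$ are at most $c_0$.

**Assumption A.2.** For each $m$, $\sup_{\mathbf x}|p_m(\mathbf x)|^2\le c_0k_m$ and $\lambda_{\min}(A_m)\ge1/c_0$.

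**Assumption A.3.** $\log D/\log\log n\to\infty$ and $D\max(\bar k,M)\le\sqrt n$.

A.1 permits heteroskedasticity of unknown form, and no model has to be correct. The leverage bound in A.2 holds for bounded regressors with a well-conditioned Gram matrix, and for the usual spline and wavelet designs. It excludes unbounded regressors, which Lu and Su allow. A.3 admits fewer models than they do, but larger ones.

The main remainder is

$$\eta_n=\min_{m\in\mathcal P}\Big\{B_m+\sqrt{\frac{k_m}{n\log D}}\Big\},\qquad B_m=\max_{l\in\mathcal P,\ l\ge m}\|b_l\|_1.$$

For the stochastic remainder, arrange the numbers $r_m=\|b_m\|_2+\sqrt{k_m/n}$ as $r_{(1)}\ge\dots\ge r_{(M)}$. Put $r_{(M+1)}=0$ and

$$\gamma_n=\min_{0\le J\le M}\Big\{\sqrt{\frac{J+1}n}+\frac{r_{(J+1)}^{1/2}}{n^{1/4}}\Big\}+\frac{\bar k}{n^{3/4}}+\frac{M\bar k+M^{1/2}\bar k^{3/2}}n.$$

For example, $\gamma_n=O(\sqrt{M/n})$ when $M,\bar k\le n^{1/4}$.

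**Theorem 3.1.** *Under Assumptions A.1–A.3, for all sufficiently large $n$,*

$$E\Big[L_n(\hat{\mathbf w})-\Big(1+\frac C{\sqrt{\log D}}\Big)\inf_{\mathbf w\in\mathcal W}L_n(\mathbf w)-C\eta_n\Big]_+\le D\gamma_n.\tag{3.1}$$

*The same holds with $R_n$ in place of $L_n$. The constant $C$ and the threshold for $n$ depend only on $\tau$, $c_0$ and the sequence $D$.*

The important feature is the factor $\log D$ in $\eta_n$. Simply substituting a pilot for $\mu$ in (2.1) would give a remainder of order $\|b_m\|_1+\sqrt{k_m/n}$, which is never of smaller order than the oracle loss.

### 3.2 Asymptotic optimality for nested models

Let $a_m=\inf_\Theta\|\mu-p_m'\Theta\|_1$ and

$$\xi(N)=\min_{m\le M}\big\{a_m+\sqrt{k_m/N}\big\}.$$

**Assumption A.4.** The models are nested in increasing order and $\mathcal P=\{1,\dots,M\}$. For a constant $c_1$, $\|b_m\|_1\le c_1a_m$ for all $m$, and $\int(\partial_yf)^2/f\,dy\le c_1$ for all $\mathbf x$.

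The condition on $b_m$ says that the pseudo-true fit is a near-best approximation. It holds throughout the benchmark of Section 4. It also holds if $f(\cdot|\mathbf x)$ is bounded away from zero between $\mu(\mathbf x)$ and $\mu_m^*(\mathbf x)$ and the best $L_1$ and $L_2$ approximation errors are comparable. Indeed, comparing excess check losses then gives $\|b_m\|_2\le C\inf_\Theta\|\mu-p_m'\Theta\|_2$.

**Theorem 3.2.** *Let Assumptions A.1–A.4 hold and $D\gamma_n=o(\xi(n))$. Then $\inf L_n$ and $\inf R_n$ lie between $c\,\xi(n)$ and $C\xi(n)$ w.p.a.1. Moreover, each of*

$$\frac{L_n(\hat{\mathbf w})}{\inf_{\mathcal W}L_n},\qquad\frac{R_n(\hat{\mathbf w})}{\inf_{\mathcal W}R_n},\qquad\frac{DC_n(\hat{\mathbf w})}{L_n(\hat{\mathbf w})}$$

*equals*

$$1+O_P\Big(\frac{\xi(n\log D)+D\gamma_n}{\xi(n)}\Big).$$

*In particular, $\hat{\mathbf w}$ is asymptotically optimal if $\xi(n\log D)=o(\xi(n))$.*

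In that case the third ratio shows that the minimized criterion also estimates the realized loss, bias included, with vanishing relative error.

To illustrate, suppose that $a_m\asymp k_m^{-s}$, that $k_1$ and $k_{m+1}/k_m$ are bounded, and that $M=O(\log n)$. Write

$$\varrho_n=(n\log n)^{-s/(2s+1)}.$$

Suppose also that, for some $\kappa\ge1/4$ and $\delta>0$,

$$(n\log n)^{1/(2s+1)}\le\bar k\le n^\kappa,\qquad D=\lceil n^\delta\rceil,\qquad\kappa+\delta<\frac14+\frac1{4s+2}.\tag{3.2}$$

Such choices exist for every $s>1/2$, and they imply A.3. Taking $J=M$ gives $D\gamma_n=O(n^{\kappa+\delta-3/4}\log n)=o(\varrho_n)$. Since $\xi(n)\asymp n^{-s/(2s+1)}$ and $\xi(n\log D)\asymp\varrho_n$, all three ratios are

$$1+O_P\big((\log n)^{-s/(2s+1)}\big).$$

Knowledge of $s$ is not essential. The single choice $\bar k\asymp n^{1/4}$, $D=\lceil\exp\sqrt{\log n}\rceil$ gives asymptotic optimality for every $s>3/2$.

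The full sequence $k_m=m$ is covered too, provided $s>1$ and $\|b_m\|_2=O(m^{-s})$. For small $\delta$, take $M\asymp n^{1/(2s+1)+\delta}$ and $D=\lceil n^\delta\rceil$, and evaluate $\gamma_n$ at $J\asymp n^{1/(2s+1)-4\delta}$.

## 4 A Benchmark Design

### 4.1 Data generating processes

Let $x$ be uniform on $[0,1)$ and let $y=\mu(x)+\varepsilon$. The error is independent of $x$ and normal, with variance one and $\tau$th quantile zero. Model $m$ uses the first $k_m=2^{m-1}$ Haar functions, so it fits a constant on each of $k_m$ equal cells. With $\Pi_k$ denoting averaging over $k$ equal cells, let

$$\mathcal F_s=\big\{\mu:\ \|\mu\|_\infty\le1,\ \ \|\mu-\Pi_k\mu\|_2\le k^{-s}\text{ for }k=1,2,4,\dots\big\}.$$

Assumptions A.1, A.2 and A.4 hold uniformly over $\mathcal F_s$; see Appendix C.

### 4.2 The minimax regret

**Theorem 4.1.** *In this design, let $s>1/2$ and let (3.2) hold.*

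*(i) For large $n$, $\ \sup_{\mu\in\mathcal F_s}E[L_n(\hat{\mathbf w})-\inf_{\mathcal W}L_n]\le C\varrho_n$.*

*(ii) There is $c>0$ such that, with the infimum taken over all data-dependent $\tilde{\mathbf w}\in\mathcal W$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde{\mathbf w}}\ \sup_{\mu\in\mathcal F_s}\Pr\Big\{L_n(\tilde{\mathbf w})\ge(1+c)\inf_{\mathcal W}L_n\ \text{ and }\ \inf_{\mathcal W}L_n\ge c\varrho_n\Big\}\ge\frac12.$$

*Hence the minimax expected regret has exact order $\varrho_n=(n\log n)^{-s/(2s+1)}$.*

Part (ii) marks a difference from least squares theory. The oracle loss there exceeds $n^{-1/2}$ by a power of $n$, there are only $O(\log n)$ models, and the error law is known. Even so, no rule is uniformly asymptotically optimal. A condition such as the last one in Theorem 3.2 therefore cannot be dropped.

### 4.3 Comparison with jackknife weighting

Let $\hat{\mathbf w}^J$ be the JMA weights, which minimize

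$$CV_n(\mathbf w)=n^{-1}\sum_i\rho\big(y_i-\hat\mu_{\mathbf w}^{-i}(x_i)\big),$$

where $\hat\mu^{-i}_{\mathbf w}$ omits observation $i$. Let $\mathbf w^F$ minimize $FPE_n(\mathbf w)=E[\rho(y-\hat\mu_{\mathbf w}(x))\mid\text{data}]$, where $(y,x)$ is a new observation.

**Theorem 4.2.** *In this design, let $s\ge1$ and let $\bar k$ be the smallest power of two that is at least $(n\log n)^{1/(2s+1)}$. Let $D=\lceil n^\delta\rceil$ with $\delta>0$ sufficiently small. There is a fixed $\mu\in\mathcal F_s$ for which*

$$\inf_{\mathcal W}L_n=O_P\big(n^{-(2s+1)/(4s+4)}\big),\qquad\frac{L_n(\hat{\mathbf w})}{\inf_{\mathcal W}L_n}\xrightarrow{p}1,$$

*while*

$$L_n(\hat{\mathbf w}^J)/\varrho_n\xrightarrow{p}\infty,\qquad L_n(\mathbf w^F)/\varrho_n\xrightarrow{p}\infty.$$

*The same holds for $R_n$.*

Because $(2s+1)/(4s+4)>s/(2s+1)$, the loss ratio of JMA grows at least like a power of $n$. JMA also fails to attain the minimax regret. The result for $\mathbf w^F$ shows that a better estimate of FPE would not repair this.

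## 5 Concluding Remarks

Under the conditions of Theorem 3.2, the average quantile loss can be minimized to first order from the data. In the benchmark, the regret of our weights has the best possible order, and weights aimed at prediction can be far from optimal for this loss.

The results are asymptotic, and the loss ratio converges at a logarithmic rate. The criterion need not be convex in $\mathbf w$. We have not tuned its constants, and we make no claim about its performance in small samples.

# APPENDIX

Throughout, $\ell=\log n$ and $n$ is large. By A.3, every power of $\ell$ is $o(D^c)$ for each $c>0$. Besides standard concentration, symmetrization and contraction inequalities (Ledoux and Talagrand, 1991), we use the following result.

**Gaussian coupling** (Zhai, 2018, Theorem 1.1). *Let $X_1,\dots,X_N\in\mathbb R^d$ be IID with mean zero, covariance $\Sigma$ and $|X_i|\le\beta$. Then $\sum_iX_i$ can be coupled with $Y\sim N(0,N\Sigma)$ so that $(E|\sum_iX_i-Y|^2)^{1/2}\le5\sqrt d\,\beta(1+\log N)$.*

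## A Proof of Theorem 3.1

Let

$$\Upsilon_{im}=A_m^{-1}p_m(\mathbf x_i)\,\psi\big(y_i-\mu_m^*(\mathbf x_i)\big),$$

which has mean zero by the first-order condition for $\Theta_m^*$. Stack these over $m$ into $\Upsilon_i$, with covariance $\Sigma$. By A.2, each diagonal block of $\Sigma$ has operator norm at most $c_0^2$.

**Lemma A.1.** *Let $\Lambda=\int(1+|u|)|\mathcal K(u)|du$. Then $\Lambda\le C\Omega^{5/2}D^{1/4}$. If $g$ is 1-Lipschitz, then $\Psi_g$ is $\Lambda$-Lipschitz in each argument, $\Psi_g(t,0,\beta)=G_g(t,\beta)$, and*

$$|E\Psi_g(t+\alpha Z,\alpha,\beta)-G_g(t,\beta)|\le3.5\,\alpha/\Omega.$$

*Proof.* The Fourier transform of $\mathcal K$ is supported in $[-\Omega,\Omega]$. It and its second derivative are bounded by $C\Omega^2e^{\Omega^2/2}=C\Omega^2D^{1/4}$. By Cauchy–Schwarz and Plancherel,

$$\Lambda\le C\Big(\int(1+u^2)^2\mathcal K(u)^2du\Big)^{1/2}\le C\Omega^{5/2}D^{1/4}.$$

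The next two claims hold because $G_g$ is 1-Lipschitz in each argument and $\int\mathcal K=1$. Finally, the convolution of $\mathcal K$ with the standard normal density has transform $\varphi(t/\Omega)$. The expectation therefore equals $EG_g(t-\alpha\zeta/\Omega,\beta)$, and $E|\zeta|\le\sqrt{12}<3.5$. ∎

The next lemma is a Bahadur representation of a familiar kind (He and Shao, 2000; Belloni et al., 2019).

**Lemma A.2.** *Fix $m$ and a sample of size $N\in\{n,n_0\}$. Put*

$$Q(\mathbf d)=\frac1N\sum_i\rho\big(y_i-\mu_m^*(\mathbf x_i)-p_m(\mathbf x_i)'\mathbf d\big),\qquad S=\frac1N\sum_i\Upsilon_{im},\qquad e_N=\bar k(\ell/N)^{3/4}.$$

*With probability at least $1-n^{-10}$, every minimizer of $Q$ is within $Ce_N$ of $S$, and*

$$Q(\mathbf d)-Q(S)\ge\frac{|\mathbf d-S|^2}{2c_0}-Ce_N|\mathbf d-S|\quad\text{for }|\mathbf d-S|\le\sqrt{\bar k\ell/N}.\tag{A.1}$$

*Proof.* Write $p_i=p_m(\mathbf x_i)$ and $u_i=y_i-\mu_m^*(\mathbf x_i)$. Let $T(\mathbf d)=N^{-1}\sum_i\psi(u_i-p_i'\mathbf d)p_i$, so that $-T(\mathbf d)$ is a subgradient of $Q$. By A.3, $\bar k^2\ell/N\to0$. All bounds below hold with the stated probability when their constants are large.

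Bernstein's inequality on a $1/2$-net of the unit sphere gives $|T(0)|\le C\sqrt{\bar k\ell/N}$. Hence $S=A_m^{-1}T(0)$ satisfies $|S|\le\bar r/2$, where $\bar r=C_1\sqrt{\bar k\ell/N}$ and $C_1\ge2$ is large.

For $|\mathbf d|\le\bar r$, A.1 and A.2 give $|ET(\mathbf d)+A_m\mathbf d|\le C\bar k^{1/2}\bar r^2$. For a unit vector $v$, the summands of $v'[T(\mathbf d)-T(0)]$ are bounded by $C\bar k^{1/2}$ and have variance at most $C\bar k^{1/2}\bar r$. Apply Bernstein's inequality with $v$ in the sphere net and $\mathbf d$ in an $n^{-2}$-net of the ball. There are at most $e^{C\bar k\ell}$ pairs, so all the centered averages are bounded by

$$C\big(\bar k^{3/2}\bar r\ell/N\big)^{1/2}+C\bar k^{3/2}\ell/N\le Ce_N.$$

Moving from a net point $\mathbf d_0$ to a point within $n^{-2}$ changes only those terms with $|u_i-p_i'\mathbf d_0|\le C\bar k^{1/2}n^{-2}$. Their number has mean at most one, so it is at most $C\bar k\ell$ simultaneously for all $\mathbf d_0$. Consequently

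$$\sup_{|\mathbf d|\le\bar r}|T(\mathbf d)+A_m(\mathbf d-S)|\le Ce_N.$$

Since $e_N=o(\bar r)$, for a large $C_2$ we have $v'T(S+C_2e_Nv)<0$ for every unit $v$. By convexity no minimizer lies farther than $C_2e_N$ from $S$. Integrating the last display along the segment from $S$ to $\mathbf d$ gives (A.1). ∎

Define $\hat{\mathbf Z}_{0m}=\hat\Theta_m-\Theta_m^*$ and

$$\hat{\mathbf Z}_{jm}=\sqrt{n_0/(2n)}\,\big(\hat\Theta_m^{(2j)}-\hat\Theta_m^{(2j-1)}\big),\qquad1\le j\le D.$$

**Lemma A.3.** *On an enlarged probability space there are independent $N(0,\Sigma/n)$ vectors $\mathbf Z_0,\dots,\mathbf Z_D$, with blocks $\mathbf Z_{jm}$, and an event $\mathcal E$ with $\Pr(\mathcal E^c)\le n^{-8}$, such that:*

*(i) on $\mathcal E$, $\|P_np_mp_m'-I\|_{\rm op}\le C\sqrt\ell/D$ and $|\mathbf Z_{jm}|\le C\sqrt{k_m\ell/n}$ for all $j,m$;*

*(ii) $E[\mathbf 1_{\mathcal E}\max_m|\hat{\mathbf Z}_{jm}-\mathbf Z_{jm}|^2]\le CD\ell^2\gamma_n^2$ for each $j$.*

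*Proof.* Regard the unused observations as batch $0$. The vector $\Upsilon_i$ has dimension at most $M\bar k$ and norm at most $C\sqrt{M\bar k}$. Couple its sum over batch $j$ with a Gaussian $Y_j$, independently across batches. The coupling errors are independent and centered, with root mean square at most $CM\bar k\ell$. Set

$$\mathbf Z_0=\frac1n\sum_{j=0}^{2D}Y_j,\qquad\mathbf Z_j=\frac{Y_{2j}-Y_{2j-1}}{\sqrt{2nn_0}}.$$

These vectors are jointly Gaussian and uncorrelated, each with covariance $\Sigma/n$. Each differs from the corresponding linear statistic by at most $C\sqrt DM\bar k\ell/n$ in root mean square.

Let $\mathcal E$ be the event that (i) holds and that the conclusions of Lemma A.2 hold for all models, in the full sample and in batches $1,\dots,2D$. On $\mathcal E$ the linearization error of each $\hat{\mathbf Z}_{jm}$ is at most $CD^{1/4}\ell\bar kn^{-3/4}$. This proves (ii).

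The first bound in (i) follows from Bernstein's inequality for $(v'p_m)^2$ on a $1/4$-net of the sphere, since both the bound and the variance of this variable are $O(\bar k)$. The second follows from Gaussian tails. A union bound gives $\Pr(\mathcal E^c)\le n^{-8}$. ∎

Put

$$V_{j,\mathbf u}=\sum_mu_mp_m'\mathbf Z_{jm},\qquad\sigma_{\mathbf u}^2(\mathbf x)=\operatorname{Var}V_{0,\mathbf u}(\mathbf x),\qquad\tilde\sigma_{\mathbf u}^2=\frac1D\sum_{j=1}^DV_{j,\mathbf u}^2.$$

At each $\mathbf x$, the quantities $\sigma_{\mathbf u}$, $\tilde\sigma_{\mathbf u}$ and $\hat\sigma_{\mathbf u}$ are seminorms in $\mathbf u$. Also $\sigma_m\equiv\sigma_{\mathbf e_m}\le c_0|p_m|/\sqrt n\le C\sqrt{k_m/n}$.

Every statistic we need has the form

$$F=P_n\Psi_g\big(\nu+\hat\mu_{\mathbf u_0}-\mu^*_{\mathbf u_0},\ \hat\sigma_{\mathbf u_1},\ \hat\sigma_{\mathbf u_2}\big),$$

with the following entries.

| $F$ | $g$ | $\nu$ | $\mathbf u_0$ | $\mathbf u_1$ | $\mathbf u_2$ |
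|---|---|---|---|---|---|
| $L_n(\mathbf w)$ | $\rho$ | $b_{\mathbf w}$ | $-\mathbf w$ | $0$ | $0$ |
| $DC_{n,m}(\mathbf w)$ | $\rho$ | $b_{\mathbf w}-b_m$ | $\mathbf e_m-\mathbf w$ | $\mathbf e_m-\mathbf w$ | $\mathbf w$ |
| $\hat d(l,m)$ | abs | $b_m-b_l$ | $\mathbf e_l-\mathbf e_m$ | $\mathbf e_l-\mathbf e_m$ | $0$ |
| $\sqrt{2/\pi}\,P_n\hat\sigma_m$ | abs | $0$ | $0$ | $0$ | $\mathbf e_m$ |

For each such $F$, define

$$\Gamma_F(\mathbf x;\mathbf Z)=\Psi_g(\nu+V_{0,\mathbf u_0},\tilde\sigma_{\mathbf u_1},\tilde\sigma_{\mathbf u_2})(\mathbf x).$$

Let $\bar\Gamma_F(\mathbf x)$ be its expectation over $\mathbf Z=(\mathbf Z_0,\dots,\mathbf Z_D)$ at a fixed $\mathbf x$.

**Lemma A.4.** *With the supremum taken over all rows of the table and all $l,m,\mathbf w$,*

$$E\big[\mathbf 1_{\mathcal E}\sup_F|F-P_n\bar\Gamma_F|\big]\le C\Lambda\ell\sqrt D\,\gamma_n=o(D\gamma_n).$$

*Proof.* Write $H_F=\Gamma_F-\bar\Gamma_F$. Then

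$$F-P_n\bar\Gamma_F=(F-P_n\Gamma_F)+(P_n-P)H_F+PH_F.$$

*First term.* Let $t_j=\max_m|\hat{\mathbf Z}_{jm}-\mathbf Z_{jm}|$. Every $\mathbf u$ in the table has $\ell_1$ norm at most two. By Lemma A.1 and the Gram matrix bound, on $\mathcal E$,

$$|F-P_n\Gamma_F|\le C\Lambda\Big\{t_0+\Big(D^{-1}\sum_{j=1}^Dt_j^2\Big)^{1/2}\Big\}.$$

Lemma A.3(ii) gives the required bound.

*Second term.* We take a supremum over all deterministic values $\mathbf z$ of $\mathbf Z$ that satisfy Lemma A.3(i). The dependence between $\mathbf Z$ and the regressors then plays no role.

Both $\Gamma_F$ and $\bar\Gamma_F$ are within $C\Lambda\bar k\sqrt{\ell/n}$ of $g(\nu)$, so $H_F$ obeys a bound of that order. The parameter $(\mathbf w,\mathbf z)$ has dimension at most $3DM\bar k$. Use the $\ell_1$ norm for $\mathbf w$ and the largest block norm for $\mathbf z$. Then $H_F(\mathbf x;\mathbf z)$ is Lipschitz in this parameter with constant $C\Lambda(\bar k+\sum_m|b_m(\mathbf x)|)$.

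An $n^{-5}$-net therefore has expected discretization error at most $n^{-3}$. Its log cardinality, including the choice of row, $l$ and $m$, is at most $CDM\bar k\ell$. Hoeffding's maximal inequality gives

$$E\sup_{F,\mathbf z}|(P_n-P)H_F(\cdot;\mathbf z)|\le C\Lambda\ell\sqrt D\,M^{1/2}\bar k^{3/2}/n.$$

*Third term.* For fixed $F$, $PH_F$ has mean zero. Write $\mathbf Z_j=(\Sigma/n)^{1/2}\mathbf N_j$ with independent standard Gaussian vectors $\mathbf N_j$. Each row block of $\Sigma^{1/2}$ has operator norm at most $c_0$, and $\|p_m'z\|_2=|z|$. Hence $\mathbf N_j\mapsto V_{j,\mathbf u}$ is $(2c_0/\sqrt n)$-Lipschitz into $L_2(P)$. It follows that $PH_F$ is $(C\Lambda/\sqrt n)$-Lipschitz in $(\mathbf N_0,\dots,\mathbf N_D)$, and is therefore sub-Gaussian at that scale.

To make this uniform in $\mathbf w$, introduce the random Hilbert seminorm

$$\|\mathbf u\|_*^2=\|b_{\mathbf u}\|_2^2+\|V_{0,\mathbf u}\|_2^2+\|\tilde\sigma_{\mathbf u}\|_2^2+\|\sigma_{\mathbf u}\|_2^2.$$

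Replacing $\mathbf w$ by $\tilde{\mathbf w}$ changes $PH_F$ by at most $C\Lambda\|\mathbf w-\tilde{\mathbf w}\|_*$. On $\mathcal E$ we have $\|\mathbf e_m\|_*\le Cr_m\sqrt\ell$.

Fix $J<M$. Let $\mathcal J$ index the $J$ largest $r_m$, and put $r=r_{(J+1)}$ and $T=\lceil r\sqrt n\rceil$. We use Maurey's sampling argument (Pisier, 1981). Draw $T$ indices independently from outside $\mathcal J$ with probabilities proportional to $w_m$, and divide the total weight outside $\mathcal J$ equally among the draws. On $\mathcal E$, the expected squared $\|\cdot\|_*$-distance to $\mathbf w$ is at most $Cr^2\ell/T$, so some draw achieves this bound.

Next round the $J$ retained weights and the outside total to an $n^{-3}$-net of their simplex. The resulting vectors belong to a deterministic set of log cardinality at most $C(J+1+T)\ell$. Thus

$$E\big[\mathbf 1_{\mathcal E}\sup_F|PH_F|\big]\le C\Lambda\sqrt\ell\Big(\sqrt{\frac{J+1+T}n}+\frac r{\sqrt T}\Big)\le C\Lambda\sqrt\ell\Big(\sqrt{\frac{J+1}n}+\frac{r^{1/2}}{n^{1/4}}\Big).$$

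For $J=M$, rounding alone gives the last bound with $r=0$. Minimizing over $J$ completes the proof. ∎

**Proof of the theorem.** Define

$$R^\circ(\mathbf w)=P_nG_\rho(b_{\mathbf w},\sigma_{\mathbf w}).$$

This is $P_n\bar\Gamma_F$ for $F=L_n(\mathbf w)$, and it depends on the data only through the regressors. By Jensen's inequality and $E|t+\beta Z|\ge\beta E|Z|$,

$$\max\{P_n\rho(b_{\mathbf w}),\ cP_n\sigma_{\mathbf w}\}\le R^\circ(\mathbf w)\le P_n\rho(b_{\mathbf w})+P_n\sigma_{\mathbf w}.\tag{A.2}$$

*Step 1: collecting the errors.* Each fitted model has in-sample check loss no greater than that of the zero function. Hence $\sup_{\mathcal W}L_n\le P_n|\mu|+Cn^{-1}\sum_i|y_i|$, which has bounded second moment. The second moment of $\sup_{\mathcal W}R^\circ$ is $O(M)$. By Cauchy–Schwarz, both suprema contribute $O(n^{-1})$ to expectations over $\mathcal E^c$. Also,

$$\sup_{\mathcal W}|R_n-R^\circ|\le E\big[\sup_{\mathcal W}|L_n-R^\circ|\ \big|\ \mathbf x_1,\dots,\mathbf x_n\big].$$

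For $g\in\{\rho,\mathrm{abs}\}$, symmetrization and contraction give

$$E\sup_{\mathcal W}|(P_n-P)g(b_{\mathbf w})|\le4\Big(\sum_m\|b_m\|_2^2/n\Big)^{1/2}\le C\gamma_n,$$

where the last step uses $r_m\le C$ and $M\le\sqrt n$.

Together with Lemma A.4, these facts yield a random variable $\Delta\ge0$ with $E\Delta=o(D\gamma_n)$ such that

$$\sup_{\mathcal W}|L_n-R^\circ|\le\Delta,\qquad\sup_{\mathcal W}|R_n-R^\circ|\le\Delta,\qquad\sup_{\mathcal W}|(P_n-P)g(b_{\mathbf w})|\le\Delta.\tag{A.3}$$

In addition, $\sup_F|F-P_n\bar\Gamma_F|\le\Delta$ on $\mathcal E$, and $\sup_{\mathcal W}R^\circ\le\Delta$ on $\mathcal E^c$.

*Step 2: the centering terms.* Work on $\mathcal E$. At each $\mathbf x$, $\tilde\sigma_{\mathbf u}^2$ is distributed as $\sigma_{\mathbf u}^2\chi_D^2/D$. Therefore $E|\tilde\sigma_{\mathbf u}-\sigma_{\mathbf u}|\le\sigma_{\mathbf u}\sqrt{2/D}$. Since $\Lambda\Omega/\sqrt D\to0$, Lemma A.1 gives

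$$|DC_{n,m}(\mathbf w)-R^\circ(\mathbf w)|\le\|b_m\|_1+4P_n(\sigma_m+\sigma_{\mathbf w})/\Omega+C\Delta,\tag{A.4}$$

$$\big|\hat d(l,m)-P_n|b_l-b_m|\big|\le4P_n(\sigma_l+\sigma_m)/\Omega+\Delta.$$

The last row of the table gives

$$4P_n\sigma_m/\Omega-C\Delta\le\hat v_m\le C\sqrt{k_m/n}/\Omega+C\Delta.\tag{A.5}$$

Consequently

$$\big|\hat d(l,m)-P_n|b_l-b_m|\big|\le\hat v_l+\hat v_m+C\Delta.\tag{A.6}$$

*Step 3: the selected pilot.* Fix $m\in\mathcal P$. By (A.3) and (A.6), $\hat B_m\le2B_m+C\Delta$. The definition of $\hat m$ then gives

$$\hat B_{\hat m}+\hat v_{\hat m}\le2B_m+\hat v_m+C\Delta.$$

If $\hat m\ge m$, then $\|b_{\hat m}\|_1\le B_m$. If $\hat m<m$, then

$$\|b_{\hat m}\|_1\le B_m+P_n|b_m-b_{\hat m}|+C\Delta\le B_m+\hat B_{\hat m}+2\hat v_m+2\hat v_{\hat m}+C\Delta.$$

In both cases, minimizing over $m$ and using (A.5) shows that $\|b_{\hat m}\|_1+\hat v_{\hat m}\le C(\eta_n+\Delta)$.

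*Step 4: conclusion.* Combine Step 3 with (A.2), (A.4) and (A.5). On $\mathcal E$, for every $\mathbf w\in\mathcal W$,

$$|DC_n(\mathbf w)-R^\circ(\mathbf w)|\le CR^\circ(\mathbf w)/\Omega+C(\eta_n+\Delta).\tag{A.7}$$

Since $\hat{\mathbf w}$ minimizes $DC_n$ and $\Omega\to\infty$,

$$R^\circ(\hat{\mathbf w})\le(1+C/\Omega)\inf_{\mathcal W}R^\circ+C(\eta_n+\Delta).$$

This also holds on $\mathcal E^c$, by Step 1. By (A.3) we may replace $R^\circ$ with $L_n$ or $R_n$. Finally, $CE\Delta\le D\gamma_n$ for large $n$. ∎

## B Proof of Theorem 3.2

We first show, by a Cramér–Rao argument, that averaging cannot cancel the noise of large nested models. Let $W_m(\mathbf w)=\sum_{l\ge m}w_l$.

**Lemma B.1.** *Under A.1–A.4, on $\mathcal E$, $\ P_n\sigma_{\mathbf w}\ge c\,W_m(\mathbf w)\sqrt{k_m/n}$ for all $m$ and $\mathbf w\in\mathcal W$.*

*Proof.* Choose bases so that $p_l$ is an initial subvector of $p_{l+1}$. Let $\dot s=-\partial_yf/f$ be the location score. Direct integration gives $E[\psi(y-q)\dot s\mid\mathbf x]=f(q|\mathbf x)$.

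Fix an evaluation point $\mathbf t$. The variable $\sum_lw_lp_l(\mathbf t)'\Upsilon_{il}$ has variance $n\sigma_{\mathbf w}^2(\mathbf t)$. The variable $\dot s(y_i,\mathbf x_i)p_m(\mathbf x_i)'p_m(\mathbf t)$ has variance at most $c_0c_1k_m$. Cauchy–Schwarz gives

$$\sum_lw_l\,p_l(\mathbf t)'T_l\,p_m(\mathbf t)\le C\sqrt{nk_m}\,\sigma_{\mathbf w}(\mathbf t),\qquad T_l=A_l^{-1}P[f(\mu_l^*|\mathbf x)p_lp_m'].$$

The matrix $T_l$ has operator norm at most $c_0^2$, and its leading square block of order $\min(k_l,k_m)$ is the identity. Hence $P[p_l'T_lp_m]=\min(k_l,k_m)$. By Lemma A.3(i) for the largest model,

$$|(P_n-P)[p_l'T_lp_m]|\le\min(k_l,k_m)\,c_0^2\,\|(P_n-P)p_mp_l'\|_{\rm op}\le\tfrac12\min(k_l,k_m).$$

Averaging over $\mathbf t=\mathbf x_1,\dots,\mathbf x_n$ gives $W_mk_m/2\le C\sqrt{nk_m}\,P_n\sigma_{\mathbf w}$. ∎

Given $\mathbf w$, let $m$ be the largest index with $W_m\ge1/\{2(1+c_1)\}$. Let $W$ be the total weight on models beyond $m$, so that $W<1/\{2(1+c_1)\}$. Any average of $\mu_1^*,\dots,\mu_m^*$ belongs to model $m$, and $\|b_l\|_1\le c_1a_m$ for $l>m$. Thus

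$$\|b_{\mathbf w}\|_1\ge(1-W)a_m-Wc_1a_m\ge a_m/2.$$

By (A.2), (A.3) and Lemma B.1, on $\mathcal E$,

$$R^\circ(\mathbf w)\ge c\big(a_m+\sqrt{k_m/n}\big)-C\Delta\ge c\,\xi(n)-C\Delta.$$

Evaluating (A.2) at the vertices gives $\inf R^\circ\le C\xi(n)+\Delta$. Since $\Delta=o_P(\xi(n))$, the first assertion follows from (A.3).

Next, $a_m$ is nonincreasing, so $\eta_n\le C\xi(n\log D)$. Also $\xi(n)/\sqrt{\log D}\le\xi(n\log D)$. Theorem 3.1 now gives the first two ratios. The third follows from (A.3) and (A.7). ∎

## C Proof of Theorem 4.1

Let $F_\varepsilon$ be the error distribution function. On a cell $I$, the pseudo-true value $q_I$ solves $E[F_\varepsilon(q_I-\mu(x))\mid x\in I]=\tau$, so $|q_I|\le1$. Expand around the cell mean $\bar\mu_I$. The linear term averages to zero, and $F_\varepsilon'$ is bounded away from zero on $[-2,2]$. Therefore

$$|q_I-\bar\mu_I|\le C\,E[(\mu-\bar\mu_I)^2\mid x\in I].\tag{C.1}$$

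Since $|\mu-\bar\mu_I|\le2$, it follows that $\|b_m\|_q\le C\|\mu-\Pi_{k_m}\mu\|_q$ for $q=1,2$. Also $\|\mu-\Pi_{k_m}\mu\|_1\le2a_m$, because $\Pi_{k_m}$ is an $L_1$ contraction. In the basis of normalized cell indicators, $|p_m|^2=k_m$ and $A_m$ is diagonal with entries bounded away from zero. Thus A.1, A.2 and A.4 hold uniformly.

**Part (i).** By (3.2), $\eta_n\le C\varrho_n$ and $D\gamma_n=o(\varrho_n)$. By (A.2) and (A.3), $E\inf L_n\le Cn^{-s/(2s+1)}$. Since $n^{-s/(2s+1)}/\sqrt\ell\le\varrho_n$, Theorem 3.1 gives the claim.

**Part (ii).** We construct two priors with equal means and different medians. Their characteristic functions agree near zero, as in lower bounds for deconvolution (Fan, 1991).

*Step 1: two laws on the integers.* Let

$$q(t)=\int_{|t|}^\infty u^{-7}\sin^8(u/8)\,du.$$

This function is even, positive, strictly decreasing on $[0,\infty)$, and $O(|t|^{-6})$. Its derivative is $-t\{\sin(t/8)/t\}^8$, so its Fourier transform vanishes outside $[-1,1]$.

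Let $\mathsf P_0$ and $\mathsf P_1$ put mass proportional to $q(j-1/2)$ on the even and the odd integers $j$, respectively. Both have finite variance, and the reflection $j\mapsto1-j$ exchanges them.

By Poisson summation, for $|\omega|\le2$ the sum of $q(j-1/2)e^{i\omega j}$ over either parity class equals $\frac12\int q(t-1/2)e^{i\omega t}dt$. The other terms vanish because $\pi-2>1$. Thus the two characteristic functions agree on $[-2,2]$. In particular the means agree, and by reflection they equal $1/2$.

Write $U$ for a variable with either law. Monotonicity of $q$ gives

$$\epsilon_0\equiv\mathsf P_0(U\le0)-\mathsf P_0(U\ge2)\ \propto\ \sum_{j\ge0}(-1)^jq(j+\tfrac12)>0.$$

Hence, for $0\le t\le1/2$,

$$\mathsf E_0|U-t|=\mathsf E_0|U|+\epsilon_0t,\qquad\mathsf E_1|U-t|=\mathsf E_1|U|-\epsilon_0t.\tag{C.2}$$

*Step 2: indistinguishable priors.* Let $K$ be the largest power of two not exceeding $(n\ell)^{1/(2s+1)}$. Put $h=c_h\sqrt{K/(n\ell)}$ for a small constant $c_h\le1/2$. Then $h\asymp\varrho_n$ and $h\le c_hK^{-s}$.

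Let $\varsigma$ equal $1$ on $[0,1/2)$ and $-1$ on $[1/2,1)$. Under prior $\iota\in\{0,1\}$, draw IID variables $U_I\sim\mathsf P_\iota$ for the $K$ cells, and set $\mu=h\varsigma U_I$ on cell $I$.

For small $c_h$, we have $\|\mu\|_2\le K^{-s}$ w.p.a.1. Then $\|\mu\|_\infty\le K^{1/2-s}\le1$. Since also $\Pi_K\mu=\mu$, it follows that $\mu\in\mathcal F_s$ w.p.a.1.

W.p.a.1 each cell holds at most $2n/K$ observations. Given such a design, the sufficient statistic in a cell is $U_I+\lambda Z$ plus further independent noise, where

$$\lambda^2=\frac K{2nh^2}=\frac\ell{2c_h^2}.$$

By Fourier inversion, the two densities of $U+\lambda Z$ differ everywhere by at most $e^{-2\lambda^2}\le n^{-4}$. Use this bound on $[-n,n]$ and Chebyshev's inequality outside it. Their total variation distance is then $O(\ell/n^2)$. Summing over the $K$ cells shows that the two marginal laws of the data are at total variation distance $o(1)$.

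*Step 3: the loss under each prior.* All stochastic orders now refer to the joint law of $\mu$ and the data. In particular $\Delta=o_P(h)$. Define

$$\mathcal L_\iota(\mathbf w)=\frac h2\,\mathsf E_\iota\Big|U-\frac{1-w_1}2\Big|.$$

Write $\mu=h\varsigma/2+\tilde\mu$. On each cell $I$,

$$\mu-\sum_mw_m\Pi_{k_m}\mu=h\varsigma\Big(U_I-\frac{1-w_1}2\Big)-\sum_mw_m\Pi_{k_m}\tilde\mu.$$

Choose a power of two $K'\asymp K/\sqrt\ell$, and let $W$ be the weight on models with $k_m\ge K'$. The cell values of $\tilde\mu$ are independent and centered, so $E\|\Pi_{K'}\tilde\mu\|_2^2\le Ch^2K'/K$. The last sum therefore has $L_2$ norm at most

$$\|\Pi_{K'}\tilde\mu\|_2+W\|\tilde\mu\|_2=o_P(h)+W\,O_P(h).$$

By (C.1), $\max_m\|\mu_m^*-\Pi_{k_m}\mu\|_1\le C\|\mu\|_2^2=o_P(h)$. Now apply the law of large numbers on each half of $[0,1)$, together with $\rho(u)+\rho(-u)=|u|$ and (A.3). Uniformly in $\mathbf w$,

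$$P_n\rho(b_{\mathbf w})=\mathcal L_\iota(\mathbf w)+o_P(h)+W\,O_P(h).\tag{C.3}$$

If $R^\circ(\mathbf w)\le\max_{\mathcal W}\mathcal L_\iota$, then (A.2) and Lemma B.1 give $W\sqrt{K'/n}\le Ch$, so $W\le C\ell^{-1/4}$. For these weights, (A.2) and (C.3) give $R^\circ(\mathbf w)\ge\mathcal L_\iota(\mathbf w)-o_P(h)$. For all other weights this inequality is immediate. Thus

$$L_n(\mathbf w)\ge\mathcal L_\iota(\mathbf w)-o_P(h)\quad\text{uniformly on }\mathcal W.$$

By (C.2), $\mathcal L_0$ is minimized at $\mathbf e_1$ and $\mathcal L_1$ at $\mathbf e_2$. At these vertices $W=0$ and $\sigma_{\mathbf w}=O(n^{-1/2})=o(h)$. Hence

$$\inf_{\mathcal W}L_n=\min_{\mathcal W}\mathcal L_\iota+o_P(h),\qquad\min_{\mathcal W}\mathcal L_\iota\asymp h.$$

*Step 4: conclusion.* By (C.2), up to $o_P(h)$, the regret of $\tilde{\mathbf w}$ is at least $\epsilon_0h(1-\tilde w_1)/4$ under prior $0$ and at least $\epsilon_0h\tilde w_1/4$ under prior $1$. By Step 2, uniformly over rules,

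$$\Pr\nolimits_0(\tilde w_1\le\tfrac12)+\Pr\nolimits_1(\tilde w_1>\tfrac12)\ge1-o(1).$$

So under one of the priors, with probability at least $1/2-o(1)$, we have $\mu\in\mathcal F_s$, the regret is at least $\epsilon_0h/9$, and $\inf L_n\asymp h$. Since $h\asymp\varrho_n$, part (ii) follows. ∎

## D Proof of Theorem 4.2

Let $\chi_j$ equal $1$ on the left half of $[2^{-j},2^{1-j})$, $-1$ on its right half, and $0$ elsewhere. Take

$$\mu=\frac12\sum_{j\ge1}2^{-j(s-1/2)}\chi_j.$$

The supports are disjoint, and $\Pi_k$ removes exactly the terms with $2^j\ge k$. Hence $\mu\in\mathcal F_s$ and $a_m\asymp k_m^{-s-1/2}$.

For $s\ge1$ we have $1/(2s+1)<1/4+1/(4s+4)$. So for small $\delta$, condition (3.2) holds both for $s$ and for $s+1/2$. Theorem 3.2 with exponent $s+1/2$ gives the first two claims.

*Step 1: the jackknife correction is small.* Consider a cell of any model, containing $N$ observations, and put $r=\lceil N\tau\rceil$. The full-sample fit and all leave-one-out fits in that cell lie between the order statistics $y_{(r-1)}$ and $y_{(r+2)}$. By binomial tail bounds, w.p.a.1 these order statistics exist and lie in $[-2,2]$ for every cell of every model.

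Given cell membership, the responses are IID with a density bounded away from zero on $[-2,2]$. On the event just described, $y_{(r+2)}-y_{(r-1)}$ is thus at most a constant times a sum of three uniform spacings, which has mean $3/(N+1)$.

Let $Q_n(\mathbf w)=n^{-1}\sum_i\rho(y_i-\hat\mu_{\mathbf w}(x_i))$. Since $\sum_mk_m\le2\bar k$,

$$\sup_{\mathcal W}|CV_n-Q_n|\le\sum_m\frac1n\sum_i|\hat\mu_m^{-i}(x_i)-\hat\mu_m(x_i)|=O_P(\bar k/n).$$

*Step 2: both rules have small $L_2$ error.* Lemma A.2, with $e_n=o(\sqrt{\bar k/n})$ and $\sum_mk_m\le2\bar k$, gives

$$\max_m\|\hat\mu_m-\mu_m^*\|_2=O_P\big(\sqrt{\bar k/n}\big).\tag{D.1}$$

By Step 1, $Q_n(\hat{\mathbf w}^J)\le Q_n(\mathbf e_M)+O_P(\bar k/n)$. Every averaged fit belongs to the largest model, over which $\hat\mu_M$ minimizes the in-sample loss. Apply (A.1) at radius a large multiple of $\sqrt{\bar k/n}$, and extend it outward by convexity. Together with $\|b_M\|_2\le C\bar k^{-s}$, this yields

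$$\|\hat\mu_{\mathbf w}-\mu\|_2=O_P\big(\sqrt{\bar k/n}\big)\tag{D.2}$$

for $\mathbf w=\hat{\mathbf w}^J$.

When all fits lie in $[-2,2]$,

$$FPE_n(\mathbf w)-E\rho(\varepsilon)=P\int_0^{\hat\mu_{\mathbf w}-\mu}\{F_\varepsilon(u)-\tau\}\,du\asymp\|\hat\mu_{\mathbf w}-\mu\|_2^2.$$

Comparing with $\mathbf e_M$ shows that (D.2) also holds for $\mathbf w=\mathbf w^F$.

*Step 3: small $L_2$ error forces large models.* Choose $k=2^j\asymp\bar k\,\ell^{-3/(4s)}$, so that $k^{-s}\asymp\ell^{1/4}\sqrt{\bar k/n}$. The unit-norm function $\sqrt k\chi_j$ has inner product $k^{-s}/2$ with $\mu$, and with every $\mu_m^*$ for which $k_m>k$. It is orthogonal to every $\hat\mu_m$ for which $k_m\le k$.

Let $W$ be the weight that either rule puts on models with $k_m>k$. By (D.1) and (D.2),

$$(1-W)k^{-s}=O_P\big(\sqrt{\bar k/n}\big),$$

so $W\xrightarrow{p}1$. By (A.2) and Lemma B.1, w.p.a.1 the value of $R^\circ$ at either weight vector is at least

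$$c\sqrt{k/n}\asymp\varrho_n\,\ell^{1/2-3/(8s)}\ge\varrho_n\,\ell^{1/8}.$$

Since $\Delta=o_P(\varrho_n)$, (A.3) transfers this bound to $L_n$ and $R_n$. ∎
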